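# Proving the oracle property of the fixed-dimensional one-step adaptive lasso using a single projection

Claude

*Autonomous unpublished manuscript*

## Abstract

The spatial autoregressive model with adaptive lasso (SARAL) of Wen, Shen, and Lu selects predictive sets of genetic variants by a one-step penalized estimator. Their main theorem states that, under two rate conditions on the penalties, this estimator is sparse and has the normal limit that would be available if the predictive sets were known. It presupposes a fixed number of parameters, convergence of the observed information, and asymptotic normality of the unpenalized maximum likelihood estimator. We prove the theorem under the same hypotheses with three displayed formulas. We project the estimation error onto the true submodel. The projection has the required limit by Slutsky's lemma, and one inequality shows that the error equals its projection with probability tending to one. Both conclusions follow at once. The proof needs no preliminary convergence rate for the penalized estimator, no limit theorem for minimizers, and no auxiliary penalized problem.

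**Keywords:** adaptive lasso; one-step estimator; oracle property; orthogonal projection; spatial autoregressive model

## 1 | INTRODUCTION

Sequencing studies measure many sets of single-nucleotide variants (SNVs), most of which say nothing about a given outcome. A prediction method should discard these sets without losing precision on the others. For this purpose, Wen et al¹ combined a spatial autoregressive model with the adaptive lasso² and replaced the log-likelihood by its quadratic approximation, as in earlier one-step methods.³⁻⁵ Their Theorem 1 gives the oracle property of the resulting estimator.

Several methods are available for proving results of this kind. Zou² and Zou and Li³ identify the limit of the rescaled criterion and apply a theorem on convergence of minimizers.⁶˒⁷ The limiting criterion takes infinite values, so this calls for epi-convergence, and sparsity needs a separate argument. A more elementary method proves root-$n$ consistency, then sparsity, and then normality.⁴˒⁸ Suzuki and Yoshida⁹ give a compact version for quadratic criteria, and the same three stages appear in recent work.¹⁰ A third method, the primal-dual witness, constructs a candidate in the true submodel and certifies that it solves the full problem.¹¹˒¹²

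Projections have been used for a related purpose. In their study of the irrepresentable condition, van de Geer and Bühlmann¹³ computed the distance from a lasso fit to the span of the active variables and used it to exclude false positives. Their Lemmas 6.1 and 6.2 are the closest antecedent of our argument.

In this paper, we observe that the projection itself has the oracle limit, and that this can be seen before any limit or rate is known for the penalized estimator. That limit also supplies the bound needed to make the distance zero. This proves Theorem 1 of Wen et al under its own hypotheses: fixed dimension, the usual limits for the unpenalized estimator, and two rate conditions on the penalties. We state the theorem in Section 2, compare the proof with existing ones in Section 3, and apply it to the SARAL weights in Section 4. The complete proof is in Appendix A.

## 2 | METHODS

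### 2.1 | The spatial autoregressive model

Let $Y$ be the outcomes of $n$ subjects, $X$ their covariate matrix, and $S_1,\dots,S_K$ the genetic similarity matrices of $K$ SNV sets. The model is

$$
Y=X\beta+\sum_{k=1}^K\gamma_kS_k(Y-X\beta)+\epsilon, \tag{1}
$$

where the errors are independent $N(0,\sigma^2)$ variables. Write $\eta=(\beta^T,\gamma_1,\dots,\gamma_K)^T$. Its dimension and its true value $\eta^0$ do not depend on $n$. Let $l(\eta)$ be the log-likelihood and $\tilde\eta$ the maximum likelihood estimator.

Like Wen et al, we suppress $\sigma^2$ in the notation. The argument is the same whether $\sigma^2$ is known, profiled out, or appended to $\beta$ as an unpenalized coordinate, with the corresponding information matrix in each case.

### 2.2 | Selection with adaptive lasso

#### 2.2.1 | The one-step estimator

Put $H=-l''(\tilde\eta)/n$. Given nonnegative penalties $\lambda_1,\dots,\lambda_K$, which may depend on $n$ and on the data, the one-step estimator is

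$$
\hat\eta=\arg\min_\eta\Big\{\frac n2(\eta-\tilde\eta)^TH(\eta-\tilde\eta)+\sum_{k=1}^K\lambda_k|\gamma_k|\Big\}. \tag{2}
$$

This is Equation (4) of Wen et al. It is well defined when $H$ is positive definite, and $\hat\eta$ may be chosen arbitrarily otherwise. We allow $\lambda_k=\infty$, which forces $\hat\gamma_k=0$, with the convention $\infty\cdot0=0$.

#### 2.2.2 | Asymptotic properties

Number the SNV sets so that $\gamma_k^0\ne0$ exactly when $k\le p$, and split $\eta$ into the blocks

$$
\eta_1=(\beta^T,\gamma_1,\dots,\gamma_p)^T,\qquad \eta_2=(\gamma_{p+1},\dots,\gamma_K)^T.
$$

Thus $\eta_2^0=0$. Other vectors and matrices indexed by the coordinates of $\eta$ are split in the same way. Let $\mathcal I$ be the positive definite limiting Fisher information. Its block $\mathcal I_{11}$ is the information in the submodel $\eta_2=0$, denoted by $I_1(\eta^0)$ in Wen et al. Set

$$
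c_n=\max_{k\le p}\lambda_k/n,\qquad d_n=\min_{k>p}\lambda_k/n,
$$

with $c_n=0$ if $p=0$ and $d_n=\infty$ if $p=K$.

Wen et al base their theorem on two limits for the unpenalized fit:

$$
H\xrightarrow{P}\mathcal I,\qquad z:=\sqrt n(\tilde\eta-\eta^0)\xrightarrow{D}N(0,\mathcal I^{-1}). \tag{3}
$$

These limits express the regularity of the model, and they are also the starting point of Zou and Li.³ They cannot follow from (1) alone, since the model is not even identifiable when $S_1=S_2$. We assume (3) and no other regularity condition.

**Theorem 1** (Wen, Shen, and Lu¹). *Assume (3). If $\sqrt n\,c_n\to0$ and $\sqrt n\,d_n\to\infty$ in probability, then the estimator (2) has the following properties.*

a. *Sparsity: $P(\hat\eta_2=0)\to1$.*

b. *Asymptotic normality: $\sqrt n(\hat\eta_1-\eta_1^0)\xrightarrow{D}N(0,\mathcal I_{11}^{-1})$.*

The proof is given in Appendix A. Part (a) says that the noise sets are removed, and part (b) says that the remaining coefficients have the limiting covariance of the true submodel. The rate conditions are stated in probability so that they cover both deterministic and data-dependent penalties.

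We obtain the two parts from one fact. Let $u=\sqrt n(\hat\eta-\eta^0)$, and let $v$ be its orthogonal projection onto $\{x:x_2=0\}$ in the inner product $x^THy$. Then $v$ is sparse by definition. It depends on $u$ only through $(Hu)_1$, which the first-order conditions determine up to a negligible error, and so it is asymptotically normal. The theorem therefore reduces to $P(u=v)\to1$.

## 3 | COMPARISON WITH EXISTING PROOFS

The proof of Wen et al is in an online supplement that we have not examined. We therefore compare our argument with the established methods, each specialized to (2) and (3).

### 3.1 | Proofs that first control the estimator

The epi-convergence proof and the three-stage proof both establish $u=O_p(1)$ before turning to sparsity. They need this bound because they compare the penalty with the gradient of the quadratic term at the estimator.

The shortest complete published argument we know for the criterion (2) is that of Suzuki and Yoshida⁹ (Theorems 1 to 3, which also cover other penalties). It compares the criterion at $\hat\eta$ and $\eta^0$ to obtain a rate, and uses that rate to exclude the noise coordinates. It then passes to the event that the selected model is correct and solves the remaining equations.

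We compare the penalty with the gradient at the projection instead. This gradient is bounded in probability by the Slutsky calculation that part (b) requires anyway. The rate stage disappears, and the predictive coefficients never have to be shown to be estimated as nonzero. Corollary 2 below confirms that the rate stage is not hidden elsewhere, since the same formulas give sparsity in cases where root-$n$ consistency is false.

### 3.2 | Proofs that construct a candidate

A witness proof can also avoid a preliminary rate for $\hat\eta$, and the saving over this method is smaller. Such a proof introduces a second penalized problem on the true submodel and analyzes its solution. It then checks the optimality conditions in the other coordinates. Finally, it uses the sufficiency of those conditions and the uniqueness of the minimizer to identify the candidate with $\hat\eta$.

Our $v$ is an explicit linear function of $u$, so there is no second problem and no optimality to certify. We use only the necessary conditions at $\hat\eta$, one coordinate at a time. The single inequality (A3) replaces the feasibility, sufficiency, and uniqueness steps.

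The equality in (A3) is not new. For $z=0$ and equal penalties, it is Lemma 6.1 of van de Geer and Bühlmann,¹³ who also discuss noisy data. We derive it in one line from orthogonality. Our contribution is to pair it with the limit (A2), so that it yields the whole oracle theorem.

## 4 | APPLICATION TO PARTICULAR PENALTIES

### 4.1 | The SARAL weights

SARAL uses $\lambda_k=\lambda\log(n)/|\tilde\gamma_k|$, where $\tilde\gamma_k$ is the unpenalized estimate. These penalties are covered for a wide range of $\lambda$.

**Corollary 1.** *Assume (3). If $\lambda\log n\to\infty$ and $n^{-1/2}\lambda\log n\to0$ in probability, then both conclusions of Theorem 1 hold for the SARAL weights. In particular, they hold for every fixed $\lambda>0$.*

### 4.2 | Heavier penalties on the predictive sets

Sparsity alone needs less than the two rate conditions. Amann and Schneider¹⁴ obtained a related result for linear regression.

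**Corollary 2.** *Assume (3). If $c_n$ is finite and $d_n/(c_n+n^{-1/2})\to\infty$ in probability, then $P(\hat\eta_2=0)\to1$. When $p\ge1$, this includes penalties for which $\hat\eta$ is not root-$n$ consistent.*

Both corollaries are proved in Appendix B. Neither is used in the proof of Theorem 1.

## 5 | DISCUSSION

Under the hypotheses of Wen et al, the one-step estimator coincides with its projection onto the true submodel with probability tending to one. Sparsity and asymptotic normality are then inherited from the projection. The spatial structure enters only through (3), so the proof applies to any estimator of the form (2) whose initial fit satisfies those limits.

The scope is that of the original theorem. The number of SNV sets is fixed, and we do not address whether a tuning parameter selected by an information criterion satisfies the rate conditions. The convergence is for a fixed true parameter, and oracle limits for the adaptive lasso are known not to be uniform in that parameter.¹⁵

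## APPENDIX A | PROOF OF THEOREM 1

By (3), $H$ is positive definite with probability tending to one, so we may work on that event. Put

$$u=\sqrt n(\hat\eta-\eta^0),\qquad s=H(z-u).$$

The quadratic term of (2) has gradient $-\sqrt n\,s$ at $\hat\eta$. At a minimum, the left derivative of the criterion in each coordinate is nonpositive and the right derivative is nonnegative. Hence the entries of $\sqrt n\,s$ belonging to $\beta$ vanish. The entry belonging to $\gamma_k$ lies in $[-\lambda_k,\lambda_k]$, and it equals $\lambda_k\operatorname{sign}(\hat\gamma_k)$ if $\hat\gamma_k\ne0$. Since $u_2=\sqrt n\,\hat\eta_2$,

$$
\|s_1\|_\infty\le\sqrt n\,c_n,\qquad u_2^Ts_2\ge\sqrt n\,d_n\|u_2\|_1. \tag{A1}
$$

Define $v$ by $v_2=0$ and $(Hv)_1=(Hu)_1$. We have $Hz\xrightarrow{D}N(0,\mathcal I)$ by (3), and $s_1\xrightarrow{P}0$ by (A1). Slutsky's lemma gives

$$
v_1=H_{11}^{-1}\{(Hz)_1-s_1\}\xrightarrow{D}N(0,\mathcal I_{11}^{-1}). \tag{A2}
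$$

The vector $H(u-v)=H(z-v)-s$ has first block zero, and $u-v$ has second block $u_2$. Therefore, by (A1),

$$
(u-v)^TH(u-v)=u_2^T\{H(z-v)-s\}_2\le\big\{\|H(z-v)\|_\infty-\sqrt n\,d_n\big\}\|u_2\|_1. \tag{A3}
$$

By (3) and (A2), $H(z-v)=O_p(1)$, whereas $\sqrt n\,d_n\to\infty$ in probability. With probability tending to one, the right side of (A3) is thus at most zero, and positive definiteness forces $u=v$. Part (a) now follows from $v_2=0$, and part (b) from (A2). ∎

## APPENDIX B | PROOFS OF THE COROLLARIES

*Proof of Corollary 1.* For the SARAL weights, whenever the relevant index set is nonempty,

$$
\sqrt n\,c_n=\frac{n^{-1/2}\lambda\log n}{\min_{k\le p}|\tilde\gamma_k|},\qquad \sqrt n\,d_n=\frac{\lambda\log n}{\|z_2\|_\infty}.
$$

By (3), the first denominator converges in probability to a positive constant and the second is $O_p(1)$. Theorem 1 applies. ∎

*Proof of Corollary 2.* Formulas (A1) and (A3), and the equality in (A2), hold for any penalties. They give $v=O_p(1+\sqrt n\,c_n)$, and hence $\|H(z-v)\|_\infty=O_p(1+\sqrt n\,c_n)$. This is smaller than $\sqrt n\,d_n$ with probability tending to one, in which case (A3) gives $u=v$.

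For the last assertion, take $\lambda_k=n^{3/4}$ for $k\le p$ and $\lambda_k=n$ for $k>p$. These penalties satisfy the condition of the corollary. If $u=O_p(1)$, then $s=O_p(1)$ and $P(\hat\gamma_1\ne0)\to1$. But when $\hat\gamma_1\ne0$, the corresponding entry of $s$ has absolute value $n^{1/4}$, a contradiction. ∎
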